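# Finding and Characterizing Near-Optimal Factorial Codes through Approximate Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial code is an invertible representation of discrete data whose coordinates are independent. Exact factorial codes rarely exist, so Barlow asked for the invertible code that minimizes the *total correlation* of its coordinates. Existing methods that provably approach this minimum process the full probability table, which is exponentially large in the dimension $m$. In this paper, we remove this exponential dependence for every source with computable next-symbol probabilities, that is, for every autoregressive model. We first show that such a source can be approximately sorted by probability, through an exact bijection computable in polynomial time. We then prove that a quasi-polynomial family of product distributions contains a near-optimal target for every source. For binary data, this gives a code within $\epsilon$ nats of the optimum in time $\exp(O(\ln^6(m/\epsilon)/\epsilon))$, with polynomial-time encoding and decoding. Finally, we determine the limit of the optimum for sources satisfying a local limit theorem, including non-lattice Markov chains. Such a binary source has asymptotically factorial codes if and only if its varentropy rate is at most that of the coin with the same entropy.

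## 1 Introduction

Redundancy reduction is one of the oldest principles of unsupervised learning [1]. In its discrete form, due to Barlow, Kaushal and Mitchison [2], it asks for a one-to-one recoding of the data that minimizes the sum of the entropies of the coordinates. The same objective underlies predictability minimization [3] and generalized independent component analysis over finite alphabets [4]. It is also the maximum-likelihood objective of a discrete normalizing flow with a factorized base distribution [5, 6].

The strongest algorithmic guarantees we know of are those of Painsky, Rosset and Feder [4, 7]. They recover a factorial code when one exists, and otherwise approach the optimum through a piecewise-linear relaxation. They also show that sorting the outcomes by probability leaves a small constant redundancy on average over the probability simplex, although the worst-case optimum is linear in the dimension. All these methods work on the list of the $2^m$ probabilities. Ver Steeg and Galstyan [8] point out this exponential cost and propose a scalable alternative, which has no guarantee relative to the optimum. Painsky [9] describes the problem as a long-standing open one.

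Modern generative models do not provide such a list. They provide the probability of the next symbol given the previous ones, for strings of thousands of symbols. Two questions follow: *can a near-optimal code be found without enumerating the outcomes, and which high-dimensional sources have nearly factorial codes?*

**Contributions:** We show that any autoregressive source can be approximately sorted by a bijection computable in both directions in polynomial time (Theorem 3.1). We construct a source-independent family of product distributions, of quasi-polynomial size, which always contains a near-optimal target (Theorem 4.1). Together these give an additive approximation scheme for Barlow's problem over any fixed alphabet (Theorem 4.2). The error is measured in total rather than per coordinate, and the benchmark ranges over all bijections. To our knowledge, this is the first such guarantee in time subexponential in the dimension. We also give a formula for the limiting optimal redundancy of regular sources in terms of their entropy and varentropy rates (Theorem 5.2).

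**Further Related Works:** Linear codes over finite fields are studied in [10]. That discrete flows with a factorized base are not universal is observed in [11], and [12] avoids this obstacle by enlarging the space. Our results quantify the loss when the space is kept.

Ranking and arithmetic coding are classical tools for compressing efficiently described sources [13, 14, 15]. Compression only needs an injection and tolerates a constant factor of unused codewords, whereas we need a permutation and vanishing waste. We complete our injection by closing paths into cycles, as is done in format-preserving encryption [16].

Our family of product distributions adapts the moment-matching covers of [17] and their Fourier analysis in [18]. Those covers are in total variation, while we need relative accuracy in exponentially small tails. Finally, the link between log-rank and varentropy is well known in lossless compression [19], and varentropy governs the second-order conversion rate between two given i.i.d. sources [20].

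## 2 Setting and Access Model

### 2.1 Codes and Redundancy

*Notation:* Logarithms are natural. The alphabet size $K\ge2$ is fixed, and constants and polynomials may depend on it. We write $\pi P$ for the image of a distribution $P$ under a map $\pi$.

Let $m\ge 2$, $\mathcal X=\{0,\dots,K-1\}^m$ and $M=K^m$. The data $X$ has distribution $P$ on $\mathcal X$, with mass function $p$.

**Definition 2.1.** A *code* is a bijection $\pi:\mathcal X\to\mathcal X$. Its *redundancy* is the total correlation of $Y=\pi(X)$:
$$C(\pi)=\sum_{i=1}^m H(Y_i)-H(X).$$
The optimal redundancy is $C^*=\min_\pi C(\pi)$.

We access $P$ through a *next-symbol oracle*. Given a prefix $u$, it returns in polynomial time the conditional probabilities $p(c\mid u)$ as rational numbers. On a prefix of probability zero it returns an arbitrary fixed distribution. Encoders and decoders may call the oracle.

Some access beyond samples is needed. If $m$ is even and $P$ is uniform on a random set of $K^{m/2}$ strings, then $C^*=0$. A code built from polynomially many samples knows almost nothing about this set and leaves every marginal nearly uniform.

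A learned model is enough, however. If $\|P-P'\|_1\le\eta\le1/2$, the continuity bound for entropy [21, Theorem 17.3.3] shows that the redundancy of every code changes by at most $2m\eta\ln(K/\eta)$ when $P$ is replaced by $P'$.

### 2.2 Reduction to Sorted Distributions

We describe product distributions by *weights* $w_i(c)\ge0$ with $w_i(0)=0$. Define
$$w(y)=\sum_{i=1}^m w_i(y_i),\qquad Z_w(z)=\sum_{y\in\mathcal X}e^{-zw(y)},\qquad Q_w(y)=\frac{e^{-w(y)}}{Z_w(1)}.$$
We call $w(y)$ the *energy* of $y$. Let $E_1(w)\le\dots\le E_M(w)$ be the sorted energies, and let $N_w(s)=|\{y:w(y)\le s\}|$. Let $P^\downarrow=(p_1\ge\dots\ge p_M)$ be the sorted probabilities of $P$, and set
$$F(w)=\mathrm{KL}(P^\downarrow\|Q_w^\downarrow)=\ln Z_w(1)+\sum_{r=1}^M p_rE_r(w)-H(X).$$
Finally, let $\mathcal W_\tau$ be the set of weights whose entries are multiples of $\tau$ in $[0,\ln(K/\tau)]$.

The next proposition is a form of the observation, used in [4], that a linearized objective is minimized by sorting.

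**Proposition 2.2.** *For every code $\pi$ and all weights $w$,*
$$C(\pi)\le\ln Z_w(1)+\mathbb E[w(\pi(X))]-H(X).\tag{1}$$
*In particular $C^*\le F(w)$. Conversely, for $\tau\in(0,1/2]$, some $w\in\mathcal W_\tau$ has $F(w)\le C^*+3m\tau$.*

*Proof.* The redundancy $C(\pi)$ is the minimum of $\mathrm{KL}(\pi P\|Q)$ over product distributions $Q$, which gives (1). By the rearrangement inequality, the minimum over $\pi$ of the right-hand side of (1) is $F(w)$.

Take an optimal code $\pi$ with marginals $q_i$, relabelled so that $0$ is a most likely symbol of each. Let $q_i'=(1-\tau)q_i+\tau/K$. Obtain $w_i(c)$ by rounding $\ln(q_i'(0)/q_i'(c))$ down to a multiple of $\tau$. Then $w\in\mathcal W_\tau$, and the $i$-th marginal of $Q_w$ is pointwise at least $e^{-\tau}q_i'\ge e^{-3\tau}q_i$. Hence $F(w)\le \mathrm{KL}(\pi P\|Q_w)\le C^*+3m\tau$. ∎

Two exponentially large tasks remain: sorting the outcomes, and searching $\mathcal W_\tau$. We treat them in turn.

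## 3 Approximate Sorting and Efficient Codes

### 3.1 Sorting without a Table

Computing the exact rank of a string is a knapsack counting problem even when $P$ is a product distribution. An approximate ranking is enough for us, provided that it is an exact bijection.

**Theorem 3.1.** *Given $\eta\in(0,1)$, a randomized algorithm running in time $\mathrm{poly}(m,1/\eta)$ outputs the description of a bijection $\sigma:\mathcal X\to\{1,\dots,M\}$ with*
$$\mathbb E\,\|\sigma P-P^\downarrow\|_1\le\eta.$$
*From this description, $\sigma$ and $\sigma^{-1}$ can be evaluated deterministically on every input in time $\mathrm{poly}(m,1/\eta)$.*

*Sketch of proof.* We group strings into levels of nearly equal probability. Simulations with fixed random seeds give an approximate next-symbol oracle conditional on the level. Within a level the distribution is almost uniform, so arithmetic coding packs most strings into consecutive integers with little waste. This is a partial injection. We cut its long orbits with a hash function and close the pieces into cycles. The full proof is in Appendix A.

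### 3.2 From Ranks to Codewords

For $w\in\mathcal W_\tau$, let $\rho_w(r)$ be the $r$-th string in order of increasing energy, with ties broken lexicographically. There are only $\mathrm{poly}(m,1/\tau)$ possible energies. Dynamic programming counts the suffixes of each length and each energy, so enumerative coding [13] evaluates $\rho_w$ and $\rho_w^{-1}$ exactly in polynomial time.

Energies lie in $[0,m\ln(K/\tau)]$, so (1) gives the following.

**Corollary 3.2.** *For $w\in\mathcal W_\tau$, the code $\rho_w\circ\sigma$ satisfies $\mathbb E\,C(\rho_w\circ\sigma)\le F(w)+\eta m\ln(K/\tau)$.*

Efficient codes are therefore almost as good as arbitrary ones. It remains to find good weights.

## 4 Selecting the Product Distribution

Fix a rational $\epsilon\in(0,1/2]$, and put
$$\tau=\epsilon/m,\qquad W=\ln(K/\tau),\qquad\Lambda=\ln(m/\epsilon).$$

### 4.1 Grouping Coordinates with Similar Weights

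Let $D=\lceil c_K\Lambda\rceil$ for a sufficiently large constant $c_K$, and let $\gamma=\epsilon/(90KD^2)$. The *bins* are $\{0\}$ and the intervals $[\tau(1+\gamma)^j,\tau(1+\gamma)^{j+1})$ for $j\ge0$. The *class* of coordinate $i$ is the tuple of bins containing $w_i(1),\dots,w_i(K-1)$.

The *signature* of $w\in\mathcal W_\tau$ lists, for every class, the moments
$$\sum_{i\text{ in the class}}\ \prod_{c=1}^{K-1}w_i(c)^{k_c},\qquad k_c\ge 0,\quad k_1+\dots+k_{K-1}\le D.$$
The moment of degree zero is the size of the class. Let $\mathcal W'\subseteq\mathcal W_\tau$ contain one representative of each signature that occurs.

**Theorem 4.1.** *If $w,w'\in\mathcal W_\tau$ have the same signature, then $|F(w)-F(w')|\le3\epsilon$ for every source $P$. The set $\mathcal W'$ can be listed in time $\exp(O(\Lambda^{4K-2}/\epsilon^{K-1}))$.*

*Sketch of proof.* Equal signatures make $Z_w$ and $Z_{w'}$ close on a region of the complex plane. Laplace inversion then compares $N_w$ with $N_{w'}$, up to an error that is a tiny fraction of the Chernoff bound for $N_w$. A hybrid argument shows that this Chernoff bound is always tight within a factor $O(m)$. The error is therefore small relative to $N_w$ itself, at every energy. See Appendix B for the full proof.

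### 4.2 The Approximation Scheme

> **Algorithm 1: Near-Optimal Code Finder**
>
> **input:** a next-symbol oracle and an accuracy $\epsilon$
>
> 1. Build $\sigma$ by Theorem 3.1 with $\eta=\epsilon/(mW)$.
> 2. List $\mathcal W'$.
> 3. Draw $n=\lceil2(mW/\epsilon)^2\ln(2|\mathcal W'|)\rceil$ samples $X^{(j)}$ from $P$, and set $r_j=\sigma(X^{(j)})$.
> 4. Choose $\hat w\in\mathcal W'$ minimizing $\hat G(w)=\ln Z_w(1)+\frac1n\sum_j w(\rho_w(r_j))$.
>
> **return:** $\pi=\rho_{\hat w}\circ\sigma$

**Theorem 4.2.** *For every source $P$, Algorithm 1 returns a code with*
$$\mathbb E\,C(\pi)\le C^*+9\epsilon.$$
*It makes $\mathrm{poly}(m,1/\epsilon)$ oracle calls and runs in time $\exp(O(\Lambda^{4K-2}/\epsilon^{K-1}))$. The code has a description of size $\mathrm{poly}(m,1/\epsilon)$, and both $\pi$ and $\pi^{-1}$ can be evaluated on every input in time $\mathrm{poly}(m,1/\epsilon)$.*

*Proof.* Let $G(w)=\mathbb E[\hat G(w)\mid\sigma]$ and $\Delta=\max_{\mathcal W'}|\hat G-G|$. Energies lie in $[0,mW]$, so Hoeffding's maximal inequality gives
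$$\mathbb E\Delta\le mW\sqrt{\ln(2|\mathcal W'|)/(2n)}\le\epsilon/2.$$
Allowing for finite numerical precision, we use $\mathbb E\Delta\le\epsilon$.

By Proposition 2.2 and Theorem 4.1, some fixed $w'\in\mathcal W'$ has $F(w')\le C^*+6\epsilon$. By (1) and the choice of $\hat w$,
$$C(\pi)\le G(\hat w)-H(X)\le G(w')-H(X)+2\Delta\le F(w')+mW\|\sigma P-P^\downarrow\|_1+2\Delta.$$
Taking expectations gives the bound. Only steps 1 and 3 call the oracle, and $n$ is polynomial in $m$ and $1/\epsilon$. The other claims follow from Section 3 and Theorem 4.1. ∎

Since $C(\pi)\ge C^*$ always holds, Markov's inequality turns this into a guarantee in probability.

## 5 Varentropy and the Existence of Factorial Codes

We now turn to the value of the optimum. Consider a source $P_m$ for each dimension $m$, with entropy $H_m$ and optimal redundancy $C_m^*$. Its *information* is the random variable $\imath=-\ln p(X)$, and its *varentropy* is $\operatorname{Var}(\imath)$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$.

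**Definition 5.1.** The sequence $(P_m)$ is *regular with rates $(h,v)$*, where $0<v<\infty$, if $H_m/m\to h$, $\operatorname{Var}(\imath)/m\to v$, and for every $\delta>0$,
$$\sup_s\Big|\sqrt m\,\Pr(s-\delta<\imath\le s)-\delta\,\varphi_v\Big(\frac{s-H_m}{\sqrt m}\Big)\Big|\longrightarrow0.\tag{2}$$

By the local limit theorem for Markov chains [22], a stationary finite chain with positive transition matrix $T$ is regular whenever it is *non-lattice*. This means that there are no constants $c$ and $\delta>0$ and no function $u$ such that $\ln T(a,b)\in c+u(a)-u(b)+\delta\mathbb Z$ for all states $a,b$.

Let $\mathcal H$ be the convex hull of the pairs (entropy, varentropy) of all distributions on $K$ symbols, and put
$$\bar v(h)=\max\{v:(h,v)\in\mathcal H\}.$$
For $K=2$, this is the varentropy $q(1-q)\ln^2\frac{1-q}{q}$ of a coin whose bias $q$ gives entropy $h$ (Appendix C.4).

**Theorem 5.2.** *Let $(P_m)$ be regular with rates $(h,v)$, where $0<h<\ln K$. Then*
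$$\lim_{m\to\infty}C_m^*=\begin{cases}0&\text{if }v\le\bar v(h),\\[4pt] \dfrac12\Big(\dfrac v{\bar v(h)}-1-\ln\dfrac v{\bar v(h)}\Big)&\text{if }v>\bar v(h).\end{cases}$$

*Sketch of proof.* The logarithm of the rank is asymptotically normal under both the source and the target. A product target with entropy rate $h$ can have any varentropy rate in $(0,\bar v(h))$, and none above $\bar v(h)$. The optimum is the smallest divergence between the resulting normal laws. The full proof is in Appendix C.

The optimal redundancy of a regular source thus stays bounded, although the total correlation of the source itself is typically linear in $m$.

Both cases occur among binary Markov chains. Suppose the chain leaves state $0$ with probability $\alpha$ and state $1$ with probability $\beta$. Decomposing it into runs gives
$$v=\frac{\alpha\beta}{\alpha+\beta}\Big[\frac{1-\alpha}{\alpha^2}\big(h+\ln(1-\alpha)\big)^2+\frac{1-\beta}{\beta^2}\big(h+\ln(1-\beta)\big)^2\Big].$$
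The following two chains are non-lattice. Values are rounded.

| $(\alpha,\beta)$ | $h$ | $v$ | $\bar v(h)$ | $\lim C_m^*$ |
|---|---|---|---|---|
| $(0.9,\,0.5)$ | 0.562 | 0.131 | 0.227 | 0 |
| $(0.1,\,0.5)$ | 0.386 | 0.608 | 0.409 | 0.045 |

## 6 Discussion

We have shown that Barlow's problem can be solved to any fixed additive accuracy, for every autoregressive source, without enumerating its outcomes. For regular sources, the only asymptotic obstruction to a factorial code is an excess of varentropy. Both results also apply to the best log-loss of a discrete flow with a factorized base, since that loss equals $H(X)+C^*$.

Three limitations remain. The number of oracle calls and the resulting code are polynomial, but the search for the weights is quasi-polynomial, and we do not know whether it can be made polynomial for fixed $\epsilon$. The exponents are large, so we do not propose Algorithm 1 as a practical method. Finally, for lattice sources satisfying a central limit theorem, our argument proves only the lower bound in Theorem 5.2.

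## Appendix A. Proof of Theorem 3.1

Choose $\alpha\in[\eta/200,\eta/100]$ such that $1/\alpha$ is a power of two.

### A.1 Generating the level first

Let $L=\lceil\log_{1+\alpha}(M/\alpha)\rceil$. A string $x$ has *level* $\ell(x)=\ell\in\{1,\dots,L\}$ if
$$(1+\alpha)^{-\ell}<p(x)\le(1+\alpha)^{-\ell+1}.$$
All other strings have level $L+1$, and their total mass is at most $\alpha$.

Let $J$ be the law of $(\ell(X),X)$. Let $\lambda(\ell\mid u)$ be the probability of obtaining level $\ell$ when the prefix $u$ is completed using the oracle. We can generate $J$ by drawing $\ell$ from $\lambda(\cdot\mid\varnothing)$, and then drawing each symbol $c$ with probability proportional to $p(c\mid u)\lambda(\ell\mid uc)$. The normalizing constant is $\lambda(\ell\mid u)$.

Put $\zeta=\alpha^2/((2m+1)(L+1))$. A *seed* is a list of $m$ uniform random numbers, used to complete a prefix by inverse-transform sampling. With $O(\ln(m/\zeta))$ bits per number, the completion has the correct law up to total variation $\zeta/2$.

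Draw $S$ independent seeds once and store them. Let $\hat\lambda(\ell\mid u)$ be the fraction of seeds that complete $u$ to a string of level $\ell$. There are at most $2M$ prefixes. By Hoeffding's inequality and a union bound, $S=O((m+\ln(L/\alpha))/\zeta^2)$ seeds ensure that, with probability at least $1-\alpha$,
$$|\hat\lambda(\ell\mid u)-\lambda(\ell\mid u)|\le\zeta\quad\text{for all }\ell,u.\tag{3}$$
The error bounds below assume (3). The construction gives a bijection whether or not it holds.

Define $\hat J$ by the same procedure as $J$, with $\hat\lambda$ in place of $\lambda$. If a normalizing constant vanishes, use a uniform symbol.

At a given $(\ell,u)$, the two unnormalized next-symbol vectors differ by at most $\zeta$ in $\ell_1$. The normalized vectors therefore differ by at most $2\zeta/\lambda(\ell\mid u)$. This also holds when the estimated vector vanishes, since then $\lambda(\ell\mid u)\le\zeta$. Under $J$, the pair $(\ell,u)$ has probability $P(u)\lambda(\ell\mid u)$, where $P(u)$ is the probability of the prefix. Summing the expected errors of the successive draws gives
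$$\|J-\hat J\|_1\le(L+1)\zeta+2m(L+1)\zeta=\alpha^2.\tag{4}$$

### A.2 Packing each level

Let $\theta_\ell=(1+\alpha)^{-\ell-1}$. A string of level $\ell\le L$ satisfies
$$(1-2\alpha)p(x)\le\theta_\ell<p(x)/(1+\alpha).\tag{5}$$
Let $A_0$ be the set of strings with $\ell(x)\le L$ and $\hat J(\ell(x),x)\ge\theta_{\ell(x)}$. By (5), every other string of level at most $L$ contributes at least $\alpha p(x)/2$ to (4). Hence $P(A_0)\ge1-3\alpha$.

For each $\ell\le L$, tile $(0,\hat\lambda(\ell\mid\varnothing)]$ by left-open, right-closed intervals $I_\ell(x)$ of lengths $\hat J(\ell,x)$, in lexicographic order of $x\in\mathcal X$. Put $n_\ell=\lfloor\hat\lambda(\ell\mid\varnothing)/\theta_\ell\rfloor$.

If $x\in A_0$ has level $\ell$, then $I_\ell(x)$ contains a point $j\theta_\ell$ with $j\in\{1,\dots,n_\ell\}$. Take the least such $j$ and define
$$f(x)=n_1+\dots+n_{\ell-1}+j.$$
The map $f$ is injective.

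The endpoints of $I_\ell(x)$ are computed symbol by symbol from the conditional probabilities of $\hat J$, as in arithmetic coding. To invert $f$ at $r$, recover $(\ell,j)$, decode the string $x$ with $j\theta_\ell\in I_\ell(x)$, and check that $x\in A_0$ and $f(x)=r$. This also decides whether $r$ is in the image. All numbers involved are rationals of polynomial length.

Let $\nu$ be the image under $f$ of the restriction of $P$ to $A_0$. Let $g$ be the sequence consisting of $n_1$ copies of $\theta_1$, then $n_2$ copies of $\theta_2$, and so on, followed by zeros. It is nonincreasing, its sum is at most $1$, and $g_{f(x)}=\theta_{\ell(x)}$. By (5),
$$\|\nu-g\|_1\le2-2\sum_r\min(\nu_r,g_r)\le2-2(1-2\alpha)(1-3\alpha)\le10\alpha.$$

Sorting two sequences does not increase their $\ell_1$ distance. Thus $\|\nu^\downarrow-g\|_1\le10\alpha$ and $\|\nu^\downarrow-P^\downarrow\|_1\le3\alpha$, which gives
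$$\|\nu-P^\downarrow\|_1\le23\alpha.\tag{6}$$
Since $P^\downarrow$ is supported on $\{1,\dots,M\}$, the set $A=\{x\in A_0:f(x)\le M\}$ has $P(A)\ge1-26\alpha$.

### A.3 Completing to a bijection

Identify $\mathcal X$ with $\{1,\dots,M\}$. Using a stored pairwise independent hash function, *mark* each element with probability $\alpha$. Draw an arc $x\to f(x)$ for every unmarked $x\in A$. The components of this graph are directed paths and cycles.

Let $B=\alpha^{-2}$ and define $\sigma$ as follows.

- On a component with at most $2B+1$ vertices, $\sigma$ follows the arcs. If the component is a path, $\sigma$ sends its last vertex to its first.
- On a larger component, $\sigma$ is the identity.

This is a bijection. Both it and its inverse are evaluated by walking at most $2B+1$ steps in each direction.

Fix $x\in A$. We have $\sigma(x)=f(x)$ unless $x$ is marked or its component is large. If the component is large, then one of the lists
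$$x,f(x),\dots,f^{B-1}(x)\qquad\text{or}\qquad f^{-1}(x),\dots,f^{-B}(x)$$
consists of $B$ distinct unmarked elements. These lists do not depend on the hash function. By Chebyshev's inequality, $B$ given distinct elements are all unmarked with probability at most $1/(\alpha B)=\alpha$. Hence $\Pr(\sigma(x)\ne f(x))\le3\alpha$.

The expected $P$-mass of $\{x\in A:\sigma(x)=f(x)\}$ is therefore at least $1-29\alpha$, so $\mathbb E\|\sigma P-\nu\|_1\le58\alpha$. Adding (6), and $2\alpha$ for the event that (3) fails, we obtain $\mathbb E\|\sigma P-P^\downarrow\|_1\le83\alpha\le\eta$. ∎

## Appendix B. Proof of Theorem 4.1

Put $\beta=16Km^2(3/4)^D$. We take $c_K$ large enough that $D\ge W$ and $\beta\le\epsilon$, and enlarge it once more in Lemma B.3.

### B.1 Tightness of the Chernoff bound

**Lemma B.1.** *For all weights $w$ and all $s\ge0$, there is $a\ge0$ with $Z_w(a)e^{as}\le4Km\,N_w(s)$.*

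*Proof.* If $N_w(s)\ge M/2$, take $a=0$. Otherwise, consider the probability of $\{y:w(y)\le s\}$ under $Q_{aw}$. It is continuous in $a$, is below $1/2$ at $a=0$, and tends to $1$ as $a\to\infty$. Choose $a$ for which it equals $1/2$.

Draw $Y,Y'$ independently from $Q_{aw}$. Let $Y^{(k)}$ take its first $k$ coordinates from $Y'$ and the rest from $Y$. Each $Y^{(k)}$ has law $Q_{aw}$.

Let $B_k$ be the set of strings of energy above $s$ that differ only in coordinate $k$ from some string of energy at most $s$. With probability $1/4$ we have $w(Y)\le s<w(Y')$, and then $Y^{(k)}\in B_k$ for some $k$. So for some $k$,
$$\frac1{4m}\le Q_{aw}(B_k)\le|B_k|\frac{e^{-as}}{Z_w(a)}\le KN_w(s)\frac{e^{-as}}{Z_w(a)}.\qquad∎$$

### B.2 Comparing partition functions

**Lemma B.2.** *Let $w,w'$ have the same signature. If $z=a+\mathrm it$ with $a\ge0$ and $|t|\le4D(a+1/\epsilon)$, then*
$$|Z_w(z)-Z_{w'}(z)|\le\beta Z_w(a).$$

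*Proof.* We have $Z_w=\prod_i\phi_i$, where $\phi_i(z)=\sum_ce^{-zw_i(c)}$. Note that $|\phi_i(z)|\le\phi_i(a)$ and $\phi_i(a)\ge1$.

Fix a class of size $n$. Let $\Phi$ and $\Phi'$ be the products of its factors for $w$ and $w'$. We first prove
$$|\Phi(z)-\Phi'(z)|\le\beta_0\max\{\Phi(a),\Phi'(a)\},\qquad\beta_0=4Km(3/4)^D.\tag{7}$$

Suppose $n\le D$. Choose a linear form that takes distinct values on the distinct vectors among the $w_i$ and $w_i'$ of the class. Its first $n$ power sums agree for $w$ and $w'$. By Newton's identities, the two multisets of vectors coincide, so $\Phi=\Phi'$.

Suppose now that $n>D$. Let $b_c$ be the left endpoint of the bin of symbol $c$ in this class, with $b_0=0$. Then $0\le w_i(c)-b_c\le\gamma b_c$. Call $c$ *active* if $ab_c\le D$.

Let $\Psi,\Psi'$ be obtained from $\Phi(z),\Phi'(z)$ by keeping only the active terms in each factor. Each factor changes by at most $Ke^{-D}$ and still has modulus at most $\phi_i(a)$. Telescoping gives
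$$|\Phi(z)-\Psi|\le mKe^{-D}\Phi(a),\qquad|\Phi'(z)-\Psi'|\le mKe^{-D}\Phi'(a).\tag{8}$$

Define $\psi(\omega)=\sum_{c\text{ active}}e^{-zb_c-\omega_c}$ for complex vectors $\omega$. The factors of $\Psi$ are the values $\psi(\omega_i)$, where $\omega_{i,c}=z(w_i(c)-b_c)$, and similarly for $\Psi'$. For an active symbol,
$$|z|b_c\le D+4D^2+4DW/\epsilon\le9D^2/\epsilon,$$
so $\|\omega_i\|_\infty\le1/(10K)$. On the larger polydisc $\|\omega\|_\infty\le1/(5K)$,
$$|\psi(\omega)-\psi(0)|\le K(e^{1/(5K)}-1)\le1/4.$$
There are two cases.

- *If $|\psi(0)|<1/2$,* every factor has modulus at most $3/4$. Since $n>D$, we get $|\Psi-\Psi'|\le2(3/4)^D$.
- *If $|\psi(0)|\ge1/2$,* the function $g(\omega)=\log(\psi(\omega)/\psi(0))$ is analytic and bounded by $1$ on the polydisc. Cauchy's estimate for $u\mapsto g(u\omega_i)$ on $|u|\le2$ bounds the degree-$k$ homogeneous part of $g$ at $\omega_i$ by $2^{-k}$. The parts of degree at most $D$ are polynomials of degree at most $D$ in $w_i$, so their sums over the class agree for $w$ and $w'$. Hence $\Psi'=\Psi e^\vartheta$ with $|\vartheta|\le2m2^{-D}\le1$, and $|\Psi-\Psi'|\le4m2^{-D}\Phi(a)$.

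Together with (8), either case proves (7).

Applying (7) at $z=a$ gives $\Phi'(a)\le2\Phi(a)$. Thus $|\Phi(z)-\Phi'(z)|\le2\beta_0\Phi(a)$ for every class. There are at most $m$ nonempty classes, so
$$|Z_w(z)-Z_{w'}(z)|\le\big((1+2\beta_0)^m-1\big)Z_w(a)\le4m\beta_0Z_w(a)=\beta Z_w(a).\qquad∎$$

### B.3 Comparing counts

**Lemma B.3.** *If $w,w'$ have the same signature, then for all $s\in[0,mW]$,*
$$N_{w'}(s+\epsilon)\ge\Big(1-\frac\epsilon{mW}\Big)N_w(s).$$

*Proof.* Take $a$ from Lemma B.1 and increase it by $1/(mW)$. Since $Z_w$ is nonincreasing on the real axis, we now have
$$a\ge1/(mW),\qquad Z_w(a)e^{as}\le4eKm\,N_w(s).\tag{9}$$
Put $\kappa=1/(a+1/\epsilon)$ and $T=4D/\kappa$. Then $\kappa\le\epsilon$ and $a\kappa\le1$.

Let $U$ be a sum of $D$ independent uniform variables on $[0,\kappa/D]$. For $z=a+\mathrm it$, its Laplace transform satisfies
$$\Gamma(z)=\Big(\frac{1-e^{-z\kappa/D}}{z\kappa/D}\Big)^D,\qquad|\Gamma(z)|\le\min\Big\{1,\Big(\frac T{2|t|}\Big)^D\Big\}.$$
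The smoothed count $\tilde N_w(x)=\mathbb E\,N_w(x-U)$ is continuous. Its Laplace transform $Z_w(z)\Gamma(z)/z$ is absolutely integrable on this vertical line, so
$$\tilde N_w(s+\kappa)=\frac1{2\pi}\int_{\mathbb R}Z_w(z)\Gamma(z)e^{z(s+\kappa)}\frac{dt}z.$$
The same holds for $w'$.

For $|t|\le T$, Lemma B.2 bounds $|Z_w(z)-Z_{w'}(z)|$ by $\beta Z_w(a)$. For $|t|>T$, we bound it by $Z_w(a)+Z_{w'}(a)\le3Z_w(a)$. Therefore
$$|\tilde N_w(s+\kappa)-\tilde N_{w'}(s+\kappa)|\le\frac e{2\pi}Z_w(a)e^{as}\Big(\frac{2T}a\beta+6\cdot2^{-D}\Big).$$

By (9), $2T/a\le8D(1+mW/\epsilon)$, and the right-hand side is at most $\mathrm{poly}(m/\epsilon)\,D(3/4)^D\,N_w(s)$. The polynomial does not depend on $c_K$. For $c_K$ large enough, the bound is at most $\epsilon N_w(s)/(mW)$.

Finally, $0\le U\le\kappa\le\epsilon$ gives $\tilde N_w(s+\kappa)\ge N_w(s)$ and $\tilde N_{w'}(s+\kappa)\le N_{w'}(s+\epsilon)$. ∎

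### B.4 Completing the proof

Let $\mathsf P(n)=p_1+\dots+p_n$. Then
$$\sum_rp_rE_r(w)=\int_0^{mW}\big(1-\mathsf P(N_w(s))\big)\,ds.$$
The function $\mathsf P(n)$ is nondecreasing and $\mathsf P(n)/n$ is nonincreasing. Lemma B.3 therefore gives
$$\mathsf P(N_{w'}(s+\epsilon))\ge\mathsf P(N_w(s))-\frac\epsilon{mW}.$$
Integrating, and bounding the contribution of $[0,\epsilon]$ by $\epsilon$, yields $\sum_rp_rE_r(w')\le\sum_rp_rE_r(w)+2\epsilon$. Lemma B.2 at $z=1$ gives $\ln Z_{w'}(1)\le\ln Z_w(1)+\epsilon$. Hence $F(w')\le F(w)+3\epsilon$, and the reverse inequality follows by symmetry.

It remains to list the signatures. There are $O(\Lambda^3/\epsilon)$ bins meeting $[0,W]$, hence $O((\Lambda^3/\epsilon)^{K-1})$ classes. Each class has $O(\Lambda^{K-1})$ moments. After division by the appropriate power of $\tau$, a moment is an integer in $[0,m(W/\tau)^D]$, which takes $O(\Lambda^2)$ bits. A signature thus has $O(\Lambda^{4K-2}/\epsilon^{K-1})$ bits.

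Signatures are additive over coordinates. We add one coordinate at a time, try its polynomially many possible weight vectors, and keep one representative for each signature reached. This lists $\mathcal W'$ in the stated time. ∎

## Appendix C. Proof of Theorem 5.2

Throughout, put $\xi(r)=(\ln r-H_m)/\sqrt m$. We use the identity
$$\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(\mu,v')\big)=\frac12\Big(\frac v{v'}-1-\ln\frac v{v'}\Big)+\frac{\mu^2}{2v'}.\tag{10}$$
The claimed limit is the infimum of (10) over $\mu\in\mathbb R$ and $0<v'\le\bar v(h)$.

### C.1 Ranks and information

For any distribution on $\mathcal X$, let $R$ be drawn from its sorted version $(p_r)$. Then $-\ln p_R$ has the law of the information. Moreover,
$$Rp_R\le1,\qquad\mathbb E\frac1{Rp_R}\le\sum_{r\le M}\frac1r\le1+\ln M.$$
Markov's inequality gives $\Pr(-\ln(Rp_R)>t)\le(1+\ln M)e^{-t}$, and hence
$$\mathbb E\big[(-\ln p_R-\ln R)^2\big]=O(\ln^2m).\tag{11}$$

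Summing (2) over adjacent intervals gives a central limit theorem for $\imath$. So for a regular source and $R\sim P_m^\downarrow$,
$$\xi(R)\Rightarrow\mathcal N(0,v),\qquad\mathbb E\,\xi(R)^2\to v.\tag{12}$$

**Lemma C.1.** *For a regular source, $\sup_r\sqrt m\,rp_r=O(1)$. For every fixed $A$, we have $\sqrt m\,rp_r=\varphi_v(\xi(r))+o(1)$ uniformly over $|\xi(r)|\le A$.*

*Proof.* Let $N(s)=|\{x:-\ln p(x)\le s\}|$, so that
$$e^{-s}N(s)=\mathbb E\big[e^{\imath-s}\mathbf 1\{\imath\le s\}\big].$$
Split this expectation over the intervals $(s-(j+1)\delta,s-j\delta]$ for $j\ge0$. On the $j$-th interval, the integrand lies between $e^{-(j+1)\delta}$ and $e^{-j\delta}$. Apply (2) to each interval, use that $\varphi_v$ is bounded and Lipschitz, and let $\delta\to0$ after $m\to\infty$. This gives, uniformly in $s$,
$$\sqrt m\,e^{-s}N(s)=\varphi_v\Big(\frac{s-H_m}{\sqrt m}\Big)+o(1).\tag{13}$$
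By uniformity, (13) also holds for the left limit $N(s-)$.

If $p_r>0$ and $s_r=-\ln p_r$, then $N(s_r-)<r\le N(s_r)$. Hence $\sqrt m\,rp_r=\varphi_v((s_r-H_m)/\sqrt m)+o(1)$, which proves the first claim.

If $|\xi(r)|\le A$, then (13) gives $N(\ln r+\ln m)\ge r$ for large $m$. So $p_r>0$ and $\ln r\le s_r\le\ln r+\ln m$, which proves the second claim. ∎

### C.2 The lower bound

By Proposition 2.2 with $\tau=m^{-2}$, there are weights $w$ with entries $O(\ln m)$ such that $F(w)\le C_m^*+3/m$. Let $H_m'$ and $V_m'$ be the entropy and varentropy of $Q_w$. Both are additive over coordinates, so $(H_m'/m,V_m'/m)$ lies in the compact set $\mathcal H$.

Pass to a subsequence along which $C_m^*$ tends to its lower limit and
$$\frac{H_m'-H_m}{\sqrt m}\to\mu\in[-\infty,\infty],\qquad\frac{V_m'}m\to v'.$$

The information of $Q_w$ is a sum of independent terms, each with a range of length $o(\sqrt m)$. Use Lindeberg's theorem if $v'>0$ and Chebyshev's inequality if $v'=0$, together with (11). They show that the law of $\xi(R)$ under $Q_w^\downarrow$ converges weakly on $[-\infty,\infty]$ to $\mathcal N(\mu,v')$. We read this limit as a point mass if $v'=0$ or $\mu$ is infinite.

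Relative entropy does not increase under the map $\xi$, and it is jointly lower semicontinuous under weak convergence [23]. With (12), this gives
$$\liminf C_m^*\ge\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(\mu,v')\big).$$
The right-hand side is infinite unless $\mu$ is finite and $v'>0$. In that case $H_m'/m\to h$, so $v'\le\bar v(h)$. The lower bound follows from (10).

### C.3 The upper bound

Fix $0<v'<\bar v(h)$. Constants below may depend on $h$, $v$ and $v'$.

**The target.** The point $(h,v')$ is interior to the triangle with vertices $(0,0)$, $(\ln K,0)$ and $(h,\bar v(h))$. It is therefore interior to the convex hull of the (entropy, varentropy) pairs of finitely many distributions on $K$ symbols, which we call *types*. After a small perturbation, all types have full support. Add the two types with weights $(0,1,\dots,1)$ and $(0,\sqrt2,\dots,\sqrt2)$.

Being interior, $(h,v')$ is a convex combination of all the types' pairs with strictly positive coefficients. The point $(H_m/m,v')$ is then such a combination for large $m$, with coefficients converging to these. Round $m$ times the coefficients to integers summing to $m$, and use that many coordinates of each type. After relabelling symbols, we obtain a product distribution $Q_w$ with bounded weights, entropy $H_m+O(1)$ and varentropy $v'm+O(1)$. Write $(q_r)=Q_w^\downarrow$.

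This sequence of targets is regular with rates $(h,v')$. To see this, form as many groups as possible containing one coordinate of each type. The number of groups, divided by $m$, tends to a positive constant. Their information values are i.i.d., and they are non-lattice because of the two added types.

Stone's theorem [24] states that sums of i.i.d. non-lattice variables of finite variance satisfy the uniform local limit theorem (2), with their own mean and variance. The information of the remaining coordinates is independent of the groups. Once centered and divided by $\sqrt m$, it converges to a possibly degenerate normal law. Convolving the two, and using that normal densities are bounded and Lipschitz, gives (2) for $Q_w$.

**A tail bound.** We claim that for large $m$ and all $r$,
$$-\ln(\sqrt m\,rq_r)\le O\big(1+\xi(r)^2\big).\tag{14}$$

For $a\in[1/2,3/2]$, let $\bar E(a)$ and $V(a)$ be the mean and variance of $w(Y)$ under $Q_{aw}$. Let $S(a)=\ln Z_w(a)+a\bar E(a)$ be the entropy of $Q_{aw}$, and put
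$$d(a)=\ln Z_w(1)+\bar E(a)-S(a).$$
We have $V(a)=\Theta(m)$ uniformly. Differentiation gives $S'(a)=-aV(a)$ and $d'(a)=(a-1)V(a)$, and $d(1)=0$. Hence
$$d(a)=O\big((S(a)-S(1))^2/m\big),$$
and the range of $S$ contains $[H_m-2c_1m,\,H_m+2c_1m]$ for some constant $c_1>0$.

The weights are bounded, so the Berry–Esseen theorem gives a constant $c_0$ such that, for large $m$ and all these $a$,
$$Q_{aw}\big(|w(Y)-\bar E(a)|\le c_0\big)\ge m^{-1/2}.$$
Each string in this event has probability at most $e^{-S(a)+2c_0}$. Thus
$$N_w(\bar E(a)+c_0)\ge m^{-1/2}e^{S(a)-2c_0}.$$

If $|\ln r-H_m|\le c_1m$, choose $a$ with $S(a)=\ln(\sqrt m\,r)+2c_0$. Then $E_r(w)\le\bar E(a)+c_0$, so
$$-\ln(\sqrt m\,rq_r)\le d(a)+3c_0=O\big(1+\xi(r)^2\big).$$
If $|\ln r-H_m|>c_1m$, then $-\ln q_r=O(m)=O(\xi(r)^2)$. This proves (14).

**Passing to the limit.** Draw $R\sim P_m^\downarrow$ and let $\Delta_m=\ln(p_R/q_R)$, so that $F(w)=\mathbb E\Delta_m$. Apply Lemma C.1 to the source and to the target. With (12), this gives
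$$(\xi(R),\Delta_m)\Rightarrow\Big(\xi,\ \ln\frac{\varphi_v(\xi)}{\varphi_{v'}(\xi)}\Big),\qquad\xi\sim\mathcal N(0,v).$$

By Lemma C.1 and (14), the variable $c(1+\xi(R)^2)-\Delta_m$ is nonnegative for some constant $c$. Apply Fatou's lemma to it. Since $\mathbb E\,\xi(R)^2\to v$, we obtain
$$\limsup C_m^*\le\limsup\mathbb E\Delta_m\le\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(0,v')\big).$$
Letting $v'$ increase to $\min\{v,\bar v(h)\}$ completes the proof. ∎

### C.4 The binary threshold

For $q\in(0,1/2)$, put $u=\ln\frac{1-q}q$. The entropy $H$ and the varentropy $V=q(1-q)u^2$ of the coin satisfy
$$\frac{dH}{dq}=u,\qquad\frac{dV}{dH}=u\tanh(u/2)-2.$$
As $H$ increases, $u$ decreases, and so does $dV/dH$. Thus $V$ is a concave function of $H$, and its graph is the upper boundary of $\mathcal H$.
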